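# Universality of Equivariant Quantum Graph Circuits with One Edge Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mernyei, Meichanetzidis and Ceylan that *equivariantly diagonalizable unitary quantum graph circuits* (EDU-QGCs) represent every real function on graphs of bounded size, with arbitrarily small error probability. One layer of Hadamard gates and one layer of CNOT gates produce a uniformly random binary matrix $R$ together with $AR$, where $A$ is the adjacency matrix. With high probability the rows of $R$ are linearly independent, and then the outcome determines the graph. The proof uses no results about graph neural networks and no approximation theorem. For a fixed feature set and error probability, it needs $O(n)$ qubits per node on graphs with at most $n$ nodes, which is optimal up to a constant factor.

## 1. Introduction

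Parameterized quantum circuits have been proposed as models for many kinds of data, including graphs (Verdon et al., 2019). A model for graphs should not depend on how the nodes are numbered, and it is natural to ask how much expressive power this restriction costs.

Mernyei et al. (2022) formalized the restriction through *equivariant quantum graph circuits* (EQGCs). Their main result, Theorem 3 of their paper, says that the subclass of EDU-QGCs is already universal on graphs of bounded size. They prove it by simulating classical message-passing networks and then constructing a universal randomized network with $n$ layers. The argument takes a simulation theorem and seven lemmas. It also draws on the injectivity result of Xu et al. (2019) and on universal approximation by multi-layer perceptrons (MLPs).

This paper proves the theorem directly, in the same model. Its contributions are the following:

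- We prove universality with a fixed circuit of one node layer and one edge layer. The proof consists of a Hadamard conjugation, a union bound and the uniqueness of the solution of a linear system (Section 5.1).
- We show by counting that the circuit's number of qubits has the best possible order of growth in $n$ (Section 5.2).

Sections 2 and 3 describe the quantum and classical work that the proof draws on. Section 4 defines the model, Section 5 states the results, and Section 6 discusses their scope. Complete proofs are in the appendix, and none of them relies on a cited result.

## 2. Related Work

The universality theorem appears in Mernyei et al. (2022) and in its journal version (Mernyei et al., 2023). The recent survey of Sharifi and Shirazi (2026, Section 4.2) cites both for the proof through randomized message passing, and we know of no other proof. We keep two of its ideas: Hadamard gates supply random node labels, and an edge gate adds a register of each endpoint to a register of the other. Our addition is bitwise modulo 2, where theirs is in fixed-point arithmetic.

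Our decoding step comes from the literature on learning graph states. Zhao et al. (2016) and Montanaro (2017) showed that $O(n)$ copies identify an $n$-qubit graph state. In the formulation of Montanaro and Shao (2022), Bell sampling yields a random binary matrix $R$ and the product $AR$ modulo 2, from which one solves for $A$. The observation made here is that a single EDU-QGC edge layer produces the same data, and that the decoding respects reorderings of the nodes.

## 3. Graph Neural Networks

A *message-passing neural network* (MPNN) repeatedly updates each node from the states of its neighbors. Such networks distinguish no more graphs than the 1-dimensional Weisfeiler–Lehman test (Xu et al., 2019; Morris et al., 2019). For example, they confuse two disjoint triangles with a 6-cycle. Random node features remove this obstacle (Sato et al., 2021) and lead to universality (Puny et al., 2020; Abboud et al., 2021; Gonon et al., 2026).

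It is also known that, once nodes can be told apart, one round of message passing suffices if the final readout is powerful enough (Loukas, 2020). The classical argument closest to ours is that of Puny et al. (2020, Proposition 1), who pass the node features, a random real matrix $R$ and the product $AR$ to a network on sets. They recover $A$ approximately, using the concentration of $RR^T$ around a multiple of the identity, and then invoke an approximation theorem for set functions (Zaheer et al., 2017). We follow the same plan over the two-element field $\mathbb F_2$. There the recovery is exact and the arithmetic is native to qubits, so no concentration, approximation or discretization is needed.

## 4. Equivariant Quantum Graph Circuits

This section recalls the definitions of Mernyei et al. (2022).

### 4.1 Model Setup

Let $\mathbb G^n$ consist of the simple undirected graphs with $1\le m\le n$ nodes, whose node features come from a fixed finite set. We encode features as strings in $\mathbb F_2^d$, with $d=0$ if there are none. A graph is then a pair $(X,A)$, where row $i$ of $X\in\mathbb F_2^{m\times d}$ is the feature $x_i$ of node $i$, and $A$ is the adjacency matrix. A *function on* $\mathbb G^n$ takes equal values on isomorphic graphs:

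$$f(PX,PAP^T)=f(X,A)\quad\text{for every permutation matrix }P. \tag{1}$$

A model with $q$ qubits per node computes its output in four steps:

1. A feature map $\rho$ prepares node $i$ in the state $|\rho(x_i)\rangle\in\mathbb C^{2^q}$.
2. A unitary $C(A)$ acts on the tensor product of these states.
3. All qubits are measured in the computational basis, giving an outcome $y_i$ at node $i$.
4. A permutation-invariant classical *aggregator* returns $g(y_1,\dots,y_m)$.

The family $C(\cdot)$ is an *EQGC* if renumbering the nodes conjugates $C(A)$ by the corresponding permutation of the tensor factors.

**Definition 1.** An EQGC *represents* $f:\mathbb G^n\to\mathbb R$ *with error probability* $\epsilon$ if, for some feature map and some invariant aggregator, the output on each $(X,A)\in\mathbb G^n$ equals $f(X,A)$ with probability at least $1-\epsilon$.

**Remark 1 (A note on features).** The original proof also uses the finiteness of $\mathbb G^n$, and the statement requires it. A model has finitely many outcomes on at most $n$ nodes, so for $\epsilon<1$ it cannot represent a function with infinitely many values.

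### 4.2 Subclasses of EQGCs

**Definition 2.** A two-node unitary $U$ is an *equivariantly diagonalizable unitary* (EDU) if $(V\otimes V)\,U\,(V^\dagger\otimes V^\dagger)$ is diagonal for some one-node unitary $V$. It is *symmetric* if it commutes with the swap of the two nodes.

**Definition 3.** An *EDU-QGC* is a finite composition of *node layers* $W^{\otimes m}$ and *edge layers* $\prod_{\{j,k\}\in E}U_{jk}$. Here $W$ is a one-node unitary, $E$ is the edge set, and $U_{jk}$ is a symmetric EDU $U$ acting on nodes $j$ and $k$. The unitaries may vary between layers, but do not depend on the input graph.

Conjugation by $V^{\otimes m}$ makes all gates of an edge layer diagonal. They therefore commute, and every EDU-QGC is an EQGC.

**Definition 4.** An *equivariant Hamiltonian quantum graph circuit* (EH-QGC) is a finite composition of layers

$$\exp\Big(-i\Big(\sum_{(j,k):\,A_{jk}=1}K^{\mathrm{edge}}_{jk}+\sum_{j}K^{\mathrm{node}}_j\Big)\Big),$$

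each given by a Hermitian two-node matrix $K^{\mathrm{edge}}$ and a Hermitian one-node matrix $K^{\mathrm{node}}$.

## 5. Expressivity Results

We first state universality with explicit bounds on the circuit, and then a matching lower bound on the number of qubits.

### 5.1 Universal Approximation

The following contains Theorem 3 of Mernyei et al. (2022), since the case $\epsilon\ge1$ is vacuous.

**Theorem 1.** *Let $n\ge1$, $0<\epsilon<1$ and $b=n+\lceil\log_2(1/\epsilon)\rceil$. There is an EDU-QGC with one node layer, one edge layer and $d+2b$ qubits per node that represents every real function on $\mathbb G^n$ with error probability $\epsilon$.*

In the circuit, each node draws a random label in $\mathbb F_2^b$ and collects the sum of its neighbors' labels. If the labels are linearly independent, each such sum identifies its summands. The outcomes then list the neighbors of every node, and the aggregator evaluates $f$ on the graph they describe. Appendix A.1 gives the proof.

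**Example 1.** Let each node add its own label to the sum it has collected. If the labels are linearly independent, the six results take two distinct values on two disjoint triangles, and six distinct values on a 6-cycle.

Both layers have explicit Hamiltonians, given in Appendix A.2, so the other subclass is universal as well.

**Corollary 1.1.** *The circuit of Theorem 1 is also an EH-QGC with two layers.*

### 5.2 The Number of Qubits

For fixed $d$ and $\epsilon$, Theorem 1 uses $2n+O(1)$ qubits per node. No EQGC, of any depth, improves on this by more than a factor of $4+o(1)$.

**Theorem 2.** *There is a real function on $\mathbb G^n$ such that every EQGC representing it with error probability $\epsilon<1$ has at least $(n-1)/2-\log_2 n$ qubits per node.*

The proof, in Appendix A.3, compares the number of outcomes with the number of isomorphism classes.

## 6. Conclusions, Discussions, and Outlook

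The original proof makes every node learn its whole connected component before the measurement. This is unnecessary, because the aggregator sees all nodes and each need only report its neighbors. The table shows what is saved.

| | Mernyei et al. (2022) | This paper |
|---|---|---|
| Edge layers | $n$ | $1$ |
| Gates | Fixed-point adders and reversible MLP updates | Hadamard and CNOT |
| Recovering the graph | Injective networks and inductions on unrolled trees | One linear system |
| Node state | An indicator for each isomorphism class of components | $d+2b$ qubits |
| Real values | Reduction to Boolean functions, bit by bit | No separate step |
| Outside results | Xu et al. (2019) and MLP approximation | None |

In both proofs the values of $f$ are stored in the final classical network, which may be very large. Neither proof says anything about training or generalization. We also do not replace the MPNN simulation theorem of Mernyei et al., which is of independent interest.

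The outcome distribution of our circuit is easy to sample classically, so universality alone is no evidence of quantum advantage. A finer question is which functions can be represented with far fewer than $n$ qubits per node, or with a small aggregator.

## A. Proofs of Expressivity Results

### A.1 Proof of Theorem 1: Universality

Arithmetic on bit strings and binary matrices is over $\mathbb F_2$. Each node has three registers, with basis states $|x,r,a\rangle$ for $x\in\mathbb F_2^d$ and $r,a\in\mathbb F_2^b$. The feature map is $x\mapsto|x,0,0\rangle$. The circuit is the node layer of $W=I\otimes H^{\otimes b}\otimes I$, where $H$ is the Hadamard gate, followed by the edge layer of

$$U\,|x,r,a\rangle|x',r',a'\rangle=|x,r,a+r'\rangle|x',r',a'+r\rangle. \tag{2}$$

This gate is a product of $2b$ CNOTs. We first check that it is allowed in an edge layer.

**Lemma 1.1.** *$U$ is a symmetric EDU.*

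*Proof.* Symmetry is visible in (2). For $t\in\mathbb F_2^b$, define $T_t|a\rangle=|a+t\rangle$ and $Z_t|a\rangle=(-1)^{t\cdot a}|a\rangle$. The formula $H^{\otimes b}|a\rangle=2^{-b/2}\sum_z(-1)^{a\cdot z}|z\rangle$ gives $H^{\otimes b}T_t=Z_tH^{\otimes b}$.

Take $V=I\otimes I\otimes H^{\otimes b}$. Both $U$ and $V\otimes V$ preserve each subspace with fixed $x,r,x',r'$, and $U$ acts there as $T_{r'}\otimes T_r$. Hence $(V\otimes V)U(V^\dagger\otimes V^\dagger)$ acts there as $Z_{r'}\otimes Z_r$, which is diagonal. ∎

*Proof of Theorem 1.* Let $f:\mathbb G^n\to\mathbb R$, and let the input $(X,A)$ have $m\le n$ nodes. Write a basis state of the whole system as $|X,R,S\rangle$, where the $i$-th rows of the three matrices are the registers of node $i$.

*The outcome.* The node layer puts the second registers in uniform superposition. The edge layer leaves them unchanged and adds $\sum_jA_{ij}r_j$ to the third register of node $i$. The final state is therefore

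$$2^{-mb/2}\sum_{R\in\mathbb F_2^{m\times b}}|X,R,AR\rangle,$$

and the measurement returns $(X,R,AR)$ with $R$ uniformly distributed.

*The aggregator.* Define

$$g(X,R,S)=\begin{cases}f(X,B)&\text{if $R$ has linearly independent rows and $S=BR$ for an adjacency matrix $B$,}\\ 0&\text{otherwise.}\end{cases}$$

Independence of the rows makes $B$ unique, so $g$ is well defined. Reordering the nodes replaces $(X,R,S)$ by $(PX,PR,PS)$. This does not affect independence, and $S=BR$ holds if and only if $PS=(PBP^T)(PR)$. So $g$ is invariant by (1).

*The error.* If $R$ has independent rows, the output is $g(X,R,AR)=f(X,A)$. Otherwise some nonempty set of rows sums to zero. There are $2^m-1$ nonempty sets of rows, and the sum of each is uniform in $\mathbb F_2^b$. The error probability is thus less than $2^{m-b}\le\epsilon$. ∎

**Remark 2 (The aggregator as a network).** Definition 1 allows any invariant aggregator, but ours can also be computed exactly by sum pooling followed by an MLP, the form used in the original proof. Sum the one-hot encodings of the node outcomes over the integers, obtaining their histogram $h$. By invariance, $g=\bar g(h)$ for a function $\bar g$ on the finite set $\mathcal H$ of histograms of between $1$ and $n$ outcomes. Distinct integer vectors are at $\ell_1$-distance at least $1$, so

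$$\bar g(h)=\sum_{c\in\mathcal H}\bar g(c)\,\mathrm{ReLU}\big(1-\|h-c\|_1\big)\qquad(h\in\mathcal H),$$

where $\mathrm{ReLU}(t)=\max(t,0)$. Since $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$, this is an MLP with two hidden layers.

**Remark 3 (Directed graphs).** On a directed graph, an edge layer applies an EDU, not necessarily symmetric, to each ordered pair $(j,k)$ with $A_{jk}=1$. Replace $a'+r$ by $a'$ in (2). Then $V\otimes V$ conjugates the gate to $Z_{r'}\otimes I$ on each subspace, the outcome is again $(X,R,AR)$, and the rest of the proof is unchanged. This also covers undirected graphs stored with each edge in both directions.

### A.2 Proof of Corollary 1.1: Hamiltonian Circuits

*Proof.* A unitary $M$ with $M^2=I$ is Hermitian with eigenvalues $\pm1$, so $M=\exp\big(-i\frac\pi2(I-M)\big)$. This applies to both $W$ and $U$.

For the first layer, take $K^{\mathrm{node}}=\frac\pi2(I-W)$ and $K^{\mathrm{edge}}=0$. For the second, take $K^{\mathrm{node}}=0$ and $K^{\mathrm{edge}}=\frac\pi4(I-U)$. Each undirected edge occurs twice in the sum in Definition 4, and so contributes $\frac\pi2(I-U_{jk})$. Within each layer the summands commute, so the two exponentials are $W^{\otimes m}$ and $\prod_{\{j,k\}\in E}U_{jk}$. ∎

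### A.3 Proof of Theorem 2: Lower Bound

*Proof.* Let $f$ take a different value on each isomorphism class. Among the $n$-node graphs in which every node has one fixed feature, there are at least $2^{n(n-1)/2}/n!$ classes. Since $\epsilon<1$, the value of $f$ on each class is the aggregator's output on some measurement outcome. With $q$ qubits per node there are $2^{qn}$ outcomes, so

$$2^{qn}\ \ge\ \frac{2^{n(n-1)/2}}{n!}\ \ge\ \frac{2^{n(n-1)/2}}{n^n}.$$

Taking logarithms and dividing by $n$ gives $q\ge(n-1)/2-\log_2n$. ∎
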